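# When Can Direct and Indirect Interactions Be Disentangled? Thresholds for Bounded Item Response Models with an Unknown Trait Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The answers to two test items can be associated because the items interact or because both depend on latent traits. Fused latent and graphical models separate these effects by a group-sparse + low-rank decomposition, which rests on conditionally Gaussian traits. We determine, up to constants, when the separation is possible without this assumption. We consider $d$ items with boundedly many options, essentially bounded logits, and bounded total interaction per item. Both the loadings and the trait distribution are unknown. Let $\Delta$ bound the degree of the interaction graph, and let $\tau$ bound the squared coherence of the loadings. In the worst case, the distribution of the answers determines the direct interactions up to an error of $e^{-\Theta(1/\tau)}$ if $\tau(\Delta+\log d)$ is small. The error is of order $\tau$ if $\tau\log d$ is small but $\tau\Delta\ge1$, and of constant order if $\tau\log d$ is large. In the first regime, we also recover both components from finite samples, using an estimator that is not computationally efficient.

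## 1 Introduction

Item response theory (IRT) infers traits such as abilities from the answers to a questionnaire. Real items also interact directly, for instance when one question gives away the answer to another. A sound measurement has to tell such interactions from the effects of the traits.

We consider $d$ polytomous items with answers $x_i\in\mathcal X_i=\{0,\dots,m_i\}$. Let $\bar x\in\{0,1\}^m$, where $m=\sum_i m_i$, collect the indicators of the non-zero options. A respondent with traits $z\in\mathbb R^r$ answers according to

$$p(x\mid z)=\frac1{Z(z)}\exp\Big\{\frac12\bar x^\top S\bar x+\theta(z)^\top\bar x\Big\},\qquad \theta(z)=h+R^\top z. \tag{1}$$

We call $\theta(z)$ the *logits* and $R\in\mathbb R^{r\times m}$ the *loadings*. The symmetric matrix $S$ of *direct interactions* consists of groups $S_{ij}\in\mathbb R^{m_i\times m_j}$ with $S_{ii}=0$. Its non-zero groups are the edges of the interaction graph. If the traits have distribution $\mu$ in the population, we observe the mixture $p(x)=\int p(x\mid z)\,\mu(dz)$.

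The fused models of [Chen *et al.*, 2018] and [Nussbaum and Giesen, 2020] correspond to the conditional Gaussian choice $\mu(dz)\propto Z(z)e^{-\|z\|^2/2}dz$. Then $p$ is a pairwise model with interaction matrix $S+R^\top R$, and the task is to decompose this matrix. However, this $\mu$ depends on the item parameters, whereas a population does not change when a test is edited. For a general $\mu$, the function $\log p$ has interactions of all orders, and there is no matrix to decompose. An edge in a fitted graph might then merely reflect the shape of the population.

We therefore ask how far apart $S$ and $S'$ can be if two models with different loadings and different populations produce the same answers. Let $\Delta$ bound the degrees and $\tau$ the squared coherences. Under the boundedness conditions of Assumption 1 below, and for $4/d\le\tau\le1/2$, the answer is as follows.

| Regime | Largest entrywise distance of $S$ and $S'$ |
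|---|---|
| $\tau(\Delta+\log d)\le c$ | $e^{-\Theta(1/\tau)}$ |
| $\tau\log d\le c$ and $\tau\Delta\ge1$ | $\Theta(\tau)$ |
| $\tau\log d\ge C$ | $\Theta(1)$ |

Evenly spread loadings have $\tau\asymp r/d$. For bounded degree, a test can thus carry order $d/\log d$ such traits of unknown distribution, and in general no more, before a population can imitate a strong edge.

## 2 Contributions and Related Work

Conditions for identifying sparse + low-rank decompositions go back to [Chandrasekaran *et al.*, 2011], and [Chandrasekaran *et al.*, 2012] apply them to Gaussian graphical models. For polytomous conditional Gaussian models, [Nussbaum and Giesen, 2020] obtain local identifiability when $\Delta\sqrt\tau$ is small, and consistency under an irrepresentability assumption. For plain matrices, conditions of the weaker form $\Delta\tau\le c$ are due to [Hsu *et al.*, 2011]. We show that in bounded models this weaker condition gives global identifiability, up to an exponentially small error, for every trait distribution. The price is an additive $\log d$ next to the degree, and we show that it must be paid.

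Unrestricted latent distributions have been studied from several directions. [Taeb *et al.*, 2020] and [Shah *et al.*, 2022] learn graphical models by treating the latent effects as parameters of each sample. In panel data, [Chernozhukov *et al.*, 2013] show that bounds on average effects can shrink exponentially with the number of periods. [Bonhomme, 2012] and [Dhaene and Weidner, 2023] construct exact and approximate moment conditions that are free of the latent distribution. Closest to our question, [Cui and Xu, 2026] bound the ambiguity in the parameters of latent variable models with flexible latent distributions by $C\exp\{-c(\log d)^2\}$. Under our assumptions, which differ from theirs, the bound is $e^{-cd}$ when $\tau\asymp1/d$. Our results also cover unknown direct interactions of growing degree and nearly linearly many traits.

The proofs draw on several earlier ideas:

- Pairwise interactions are removed by the Gaussian transformation of [Hubbard, 1959].
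- Respondents are scored with randomly weighted likelihood equations, see [Chatterjee and Bose, 2005]. Our weights are complex, in the spirit of the imaginary noise by which [Stefanski, 1989] removes bias. For other bias corrections in growing dimension, see [Koltchinskii, 2022] and [Lin *et al.*, 2024].
- Two competing models are compared through one statistic that is nearly unbiased under either of them. This is a form of double robustness, compare [Robins *et al.*, 1994].
- The main counterexample uses moment matching as in [Lepski *et al.*, 1999]. The second one is the classical equivalence of Curie–Weiss and Rasch models, see [Marsman *et al.*, 2018].

## 3 Identifiability of the Model

We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{TV}$ for the total variation distance. Let $\operatorname{gdeg}_{\max}(S)$ be the maximum degree of the interaction graph. We take $R$ to have rank $r\ge1$. Its *coherence* is $\operatorname{coh}(R)=\max_a\|Pe_a\|$, where $P$ projects onto the row space of $R$. It always holds that $\operatorname{coh}(R)^2\ge r/m$.

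**Assumption 1.** *Fix $\eta\ge1$ and $B\ge3$. For $d\ge8$, $\Delta\ge1$, and $0<\tau\le1/2$, the class $\mathcal M(d,\Delta,\tau)$ consists of all models $(S,h,R,\mu)$ with $1\le m_i\le\eta$ such that*

*(i) $\operatorname{gdeg}_{\max}(S)\le\Delta$ and $\operatorname{coh}(R)^2\le\tau$,*

*(ii) every row of $S$ has $\ell_1$-norm at most $B$, and*

*(iii) $\mu\big(\|\theta(z)\|_\infty>B\big)\le e^{-1/\tau}$.*

Throughout, $c$ and $C$, with or without subscripts, are positive constants that depend only on $\eta$ and $B$. Models that we compare have the same sample space, but they may have different numbers of traits.

The assumption does not require weak interactions, since $B$ is any constant. The traits may be discrete, multimodal, dependent, or nearly degenerate.

The exceptional mass in (iii) admits conditional Gaussian models. There, given $x$, the logits are Gaussian with mean $h+L\bar x$ and covariance $L=R^\top R$. If $\|h\|_\infty$ and the $\ell_1$-norms of the rows of $L$ are at most $w$, then $L_{aa}\le w\tau$. Hence (iii) holds for $B\ge2w+2\sqrt w$ as soon as $\tau\log(2m)\le1$.

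As the low-rank component we take
$$\Lambda=\operatorname{Cov}\big(\theta(z)\;\big|\;\|\theta(z)\|_\infty\le B\big).$$
Its rank counts the traits that vary in this bulk of the population, and its range is spanned by their loadings.

**Theorem 1.** *There are constants $c_0,c,C$ such that any two models in $\mathcal M(d,\Delta,\tau)$, with answer distributions $p$ and $p'$, satisfy the following.*

*(a) If $\tau\log d\le c_0$, then $\|S-S'\|_\infty\le C\,(\mathrm{TV}(p,p')+\tau)$.*

*(b) If $\tau(\Delta+\log d)\le c_0$, then*
$$\|S-S'\|_\infty+\Delta^{-1}\|\Lambda-\Lambda'\|_\infty\le C\,\mathrm{TV}(p,p')+e^{-c/\tau}.$$

The two models need not be close, and their loadings need not be related. The next result shows that neither term of the condition in (b) can be dropped, and that the exponential remainder is unavoidable.

**Theorem 2.** *Let $\tau\ge4/d$. The class $\mathcal M(d,\Delta,\tau)$ contains pairs of dichotomous models with $p=p'$, equal loadings, and $S=0$, such that*

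*(a) $S'$ is a single edge of weight at least $\frac16\min\{1,d\,e^{-C/\tau}\}$;*

*(b) provided that $\tau\Delta\ge1$, $S'$ is a clique with weights at least $\tau/2$.*

The loadings in (a) satisfy $\operatorname{coh}(R)^2\le3r/d$, so they are almost as evenly spread as possible. Now let $\operatorname{rad}$ be the supremum of $\|S-S'\|_\infty$ over all pairs in $\mathcal M(d,\Delta,\tau)$ with $p=p'$. The two theorems immediately give the table from the introduction.

**Corollary 1.** *Let $\tau\ge4/d$.*

*(a) If $\tau(\Delta+\log d)\le c_0$, then $e^{-C/\tau}\le\operatorname{rad}\le e^{-c/\tau}$.*

*(b) If $\tau\log d\le c_0$ and $\tau\Delta\ge1$, then $\tau/2\le\operatorname{rad}\le C\tau$.*

*(c) If $\tau\log d\ge C$, then $1/6\le\operatorname{rad}\le2B$.*

## 4 Consistency Analysis

Applying Theorem 1 to data would require an estimate of $p$ in total variation, although $p$ involves an unknown distribution on $\mathbb R^r$. We can avoid this because the proof compares $p$ and $p'$ only through bounded statistics that do not depend on the trait distributions.

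**Theorem 3.** *Let $\tau(\Delta+\log d)\le c_0$. There is an estimator $(S_n,\Lambda_n)$, depending on $\eta,B,\Delta,\tau,r$, with the following property. Given $n$ independent samples from any model in $\mathcal M(d,\Delta,\tau)$ with at most $r$ traits, with probability at least $1-e^{-d}$,*
$$\|S_n-S\|_\infty+\Delta^{-1}\|\Lambda_n-\Lambda\|_\infty\le\delta_n:=C\sqrt{\frac{(r+\Delta)\,d\log(nd)}{n}}+e^{-c/\tau}.$$

This is parametric consistency up to the unavoidable remainder. Algebraic consistency follows by thresholding, using Weyl's inequality and $\|\Lambda_n-\Lambda\|\le m\Delta\delta_n$.

**Corollary 2.** *On the event of Theorem 3 the following holds.*

*(a) If all non-zero groups satisfy $\|S_{ij}\|_\infty>2\delta_n$, then the edges are exactly the pairs with $\|(S_n)_{ij}\|_\infty>\delta_n$.*

*(b) If all non-zero eigenvalues of $\Lambda$ exceed $2m\Delta\delta_n$, then exactly $\operatorname{rank}(\Lambda)$ eigenvalues of $\Lambda_n$ exceed $m\Delta\delta_n$.*

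No irrepresentability assumption is needed, and recovery of the graph does not require strong traits.

## 5 Proofs

We first construct a complex-valued trait score at which holomorphic functions are almost unbiased. We then compute one score for each of the two competing models, on disjoint sets of items, and combine them into a single statistic. The two scores are dependent. The key estimate is that this dependence costs only $C\tau\|S-S'\|$, which can be absorbed when $\tau\Delta$ is small.

### 5.1 Conventions and Tools

Except in Section 5.5, we assume $\tau\log d\le c_0$, so that $\tau$ is small. The symbol $\varepsilon$ denotes a bound of the form $Cd^Ce^{-c/\tau}$, whose constants may change between occurrences. We choose $c_0$ last, so that each such bound is at most $e^{-c'/\tau}$ for a constant $c'>0$.

Conditioning $\mu$ on $\|\theta(z)\|_\infty\le B$ preserves $\Lambda$ and changes $p$ by at most $e^{-1/\tau}$ in total variation. For Theorem 1 we may thus assume that the logits are bounded by $B$ almost surely.

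After a linear change of $z$, we have $RR^\top=\mathrm{Id}$. Let $R_k$ be the block of item $k$, and put $|z|_R=\|R^\top z\|_\infty$ for $z\in\mathbb C^r$. Then
$$\sum_kR_kR_k^\top=\mathrm{Id},\qquad\|R_k\|^2\le\eta\tau,\qquad m^{-1/2}\|z\|\le|z|_R\le\sqrt\tau\,\|z\|.$$
We use four standard facts.

**(F1)** [Tropp, 2012, Theorems 3.6 and 1.6]. For independent symmetric matrices $X_k$ and $s>0$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_kX_k\big)\ge t\Big)\le e^{-st}\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{sX_k}\Big).$$
Next, let $X_k\in\mathbb C^{r\times r}$ be independent and centered, with $\|X_k\|\le b$. If $\sum_k\mathbb EX_kX_k^*$ and $\sum_k\mathbb EX_k^*X_k$ have norm at most $v$, then $\mathbb P(\|\sum_kX_k\|\ge t)\le2r\exp\{-t^2/(2v+2bt/3)\}$.

In particular, take independent centered scalars with $|\alpha_k|\le5$ and fixed matrices with $\|W_k\|\le1$. Then $b,v\le25\eta\tau$, and for every constant $t>0$,
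$$\mathbb P\Big(\big\|\textstyle\sum_k\alpha_kR_kW_kR_k^\top\big\|>t\Big)\le\varepsilon. \tag{2}$$

**(F2)** Call a random vector $\xi$ *concentrated* if $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>t)\le2e^{-ct^2}$ for all real $1$-Lipschitz $f$. This property is preserved by $C$-Lipschitz maps. It holds if $\xi$ has independent blocks that satisfy a logarithmic Sobolev inequality with constant $C$ [Ledoux, 2001, Chapter 5]. Besides constant blocks, we use two kinds:

- laws on a cube of bounded size and dimension whose density relative to the uniform law lies in $[1/2,3/2]$, which qualify by the Holley–Stroock perturbation principle;
- convolutions of a law on the unit ball with $N(0,s^2\mathrm{Id})$ for a constant $s>0$ [Chen *et al.*, 2021].

**(F3)** By Kirszbraun's theorem and projection, a Lipschitz map from a subset of a Euclidean space into a closed convex set $\mathcal K\subset\mathbb C^r$ extends to the whole space, with the same constant and with values in $\mathcal K$. If $g$ is $C$-Lipschitz, each coordinate of $R^\top g$ is $C\sqrt\tau$-Lipschitz. For concentrated $\xi$, these coordinates therefore have variance at most $C\tau$, and for every constant $t>0$,
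$$\mathbb P\big(|g(\xi)-\mathbb Eg(\xi)|_R>t\big)\le\varepsilon. \tag{3}$$

**(F4)** [Anderson, 1955]. If $\Sigma\preceq\Sigma'$, every symmetric convex set has at least as much mass under $N(0,\Sigma)$ as under $N(0,\Sigma')$.

### 5.2 Scoring Independent Items

Fix $(h,R)$ and a set $I$ of items that is *informative*, meaning that $\sum_{k\in I}R_kR_k^\top\succeq\mathrm{Id}/4$. Sums in this subsection run over $I$. The logits of item $k$ will be shifted by a known *offset* $o_k\in\mathbb R^{m_k}$. We call $o$ *regular* if the sum of $R_kR_k^\top$ over the items with $\|o_k\|_\infty\le6B+12\sqrt{\eta B}$ is at least $\mathrm{Id}/8$.

**Lemma 1.** *Let $o=o^0+\gamma$, where $\|o^0\|_\infty\le6B$ and $\gamma$ is a centered Gaussian vector with covariance at most $6B\,\mathrm{Id}$. Then $o$ is regular with probability at least $1-\varepsilon$.*

*Proof.* Put $A_k=R_kR_k^\top$ and $s=1/(4\eta\tau)$. For a standard Gaussian vector $g$,
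$$\log\mathbb Ee^{s\|g_k\|^2A_k}=-\tfrac{m_k}2\log(\mathrm{Id}-2sA_k)\preceq2\eta sA_k.$$
By (F1), $\sum_k\|g_k\|^2A_k\preceq3\eta\,\mathrm{Id}$ except with probability $re^{-\eta s}$. This event is symmetric and convex in $g$. By (F4), $\sum_k\|\gamma_k\|^2A_k\preceq18\eta B\,\mathrm{Id}$ with at least the same probability. In that case the items with $\|\gamma_k\|^2>144\eta B$ contribute at most $\mathrm{Id}/8$ to $\sum_kA_k$. ∎

Let $\sigma(t)_a=e^{t_a}/(1+\sum_be^{t_b})$ for $t\in\mathbb C^{m_k}$. If $\|\operatorname{Im}t\|_\infty\le1$, then $|\sigma(t)_a|\le1/\cos1$. The derivatives of $\sigma$ are polynomials in $\sigma$. So on this strip $\sigma$ is Lipschitz, and $\|\nabla\sigma(t)-\nabla\sigma(t')\|\le C_1\|t-t'\|_\infty$.

For real $t$, the matrix $\nabla\sigma(t)$ is the covariance of an indicator vector and satisfies $0\prec\nabla\sigma(t)\preceq\mathrm{Id}$. Hence there is a constant $\kappa\in(0,1)$ such that
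$$\kappa\,\mathrm{Id}\preceq\sum_kR_k\nabla\sigma(o_k+\theta_k(z))R_k^\top\preceq\mathrm{Id} \tag{4}$$
for all regular $o$ and all real $z$ with $\|\theta(z)\|_\infty\le B+1$. Put $\rho=\min\{1/4,\kappa/(32C_1)\}$ and define the compact convex set
$$\mathcal D=\{z\in\mathbb C^r:\ \|\operatorname{Re}\theta(z)\|_\infty\le B+1,\ \|\operatorname{Im}\theta(z)\|_\infty\le\rho\}.$$

The score uses two randomizations, drawn independently of each other and across items. First, we smooth the answer $x_k$ by drawing $y_k\in[-6,6]^{m_k}$ with density $1+\bar x_k^\top y_k/12$ relative to the uniform law. Then $\mathbb E[y_k\mid x_k]=\bar x_k$.

Second, we draw a *weight* $\omega_k=4e^{\mathrm i\phi_k}$, where $\phi_k\in[0,2\pi]$ has density $(1+\frac12\cos\phi)/(2\pi)$. Then $\mathbb E\omega_k=1$ and $\mathbb E\omega_k^l=0$ for all $l\ge2$. Consequently,
$$\mathbb Ef(\omega_k)=f(0)+f'(0) \tag{5}$$
for every $f$ that is continuous on the disc $|\omega|\le4$ and holomorphic inside.

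An *input* is a triple $\xi=(\omega,y,o)$ with $|\omega_k|\le4$, $y_k\in[-6,6]^{m_k}$, and real $o$. Let
$$\Gamma_\xi(z)=z+\sum_k\omega_kR_k\big(y_k-\sigma(o_k+\theta_k(z))\big).$$
With $\Pi$ denoting Euclidean projection, put $z_0=\Pi_{\mathcal D}(0)$ and $z_{s+1}=\Pi_{\mathcal D}\Gamma_\xi(z_s)$. The *score* $\hat z$ is the iterate after $\lceil1/\tau\rceil\le m$ steps.

We record two properties of $\Gamma_\xi$ on $\mathcal D$. First, since $\|R\|=1$,
$$\|\Gamma_\xi(z)-\Gamma_{\xi'}(z)\|\le C_2\|\xi-\xi'\|. \tag{6}$$
Second, let $W_k(z,z')$ be the average of $\nabla\sigma(o_k+\theta_k(\cdot))$ along the segment from $z'$ to $z$. Then
$$\Gamma_\xi(z)-\Gamma_\xi(z')=\Big(\mathrm{Id}-\sum_k\omega_kR_kW_k(z,z')R_k^\top\Big)(z-z').$$
For real $w,w'\in\mathcal D$, put $\Phi(w,w')=\|\sum_k(\omega_k-1)R_kW_k(w,w')R_k^\top\|$. Suppose that $o$ is regular, that $\Phi(w,w')\le\kappa/4$, and that $|z-w|_R$ and $|z'-w'|_R$ are at most $2\rho$. Then (4) gives
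$$\Big\|\mathrm{Id}-\sum_k\omega_kR_kW_k(z,z')R_k^\top\Big\|\le1-\kappa+\frac\kappa4+8\rho C_1\le1-\frac\kappa2. \tag{7}$$

Put $C_3=2C_2/\kappa$. The next lemma does not assume that the answers follow the model. This matters because we will also run the score of one model on data from the other.

**Lemma 2.** *Let $\xi$ be a concentrated random input whose weights are drawn as above, independently of $(y,o)$. Let $z^\star\in\mathcal D$ be real. There is a set $\mathcal E$ of inputs with $\mathbb P(\xi\notin\mathcal E)\le\mathbb P(o\text{ is not regular})+\varepsilon$ on which*

*(a) $\hat z$ is $C_3$-Lipschitz, and*

*(b) $\|\hat z-\zeta\|\le\varepsilon$ for every fixed point $\zeta\in\mathcal D$ of $\Gamma_\xi$ with $|\zeta-z^\star|_R\le\rho$.*

*Proof.* Let $\mathcal E_0$ be the set of inputs with regular offsets. Suppose that $z_s$ is $C_3$-Lipschitz on $\mathcal E_s$, which is trivial for $s=0$. Extend it by (F3) to a map $g_s$ into $\mathcal D$, and put $w_s=\operatorname{Re}\mathbb Eg_s(\xi)$. This is a deterministic real point of $\mathcal D$ with $|\mathbb Eg_s(\xi)-w_s|_R\le\rho$. Let $\mathcal E_{s+1}$ be the part of $\mathcal E_s$ on which
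$$|z_s-w_s|_R\le2\rho,\qquad\Phi(w_s,w_s)\le\kappa/4,\qquad\Phi(w_s,z^\star)\le\kappa/4.$$
By (3), and by (2) applied given $o$, this removes probability at most $\varepsilon$, with constants that do not depend on $s$.

By (6) and (7), $z_{s+1}$ is Lipschitz on $\mathcal E_{s+1}$ with constant $(1-\kappa/2)C_3+C_2=C_3$. On the same set, (7) gives $\|z_{s+1}-\zeta\|\le(1-\kappa/2)\|z_s-\zeta\|$. Take $\mathcal E=\mathcal E_{\lceil1/\tau\rceil}$ and note that $\mathcal D$ has diameter at most $C\sqrt m$. ∎

**Lemma 3.** *Fix a regular $o$ and a real $z^\star$ with $\|\theta(z^\star)\|_\infty\le B$. Let the $x_k$, $k\in I$, be independent with $\mathbb E\bar x_k=p_k:=\sigma(o_k+\theta_k(z^\star))$. Then*

*(a) $|\mathbb Ef(\hat z)-f(z^\star)|\le\varepsilon\sup_{\mathcal D}|f|$ for all $f$ that are continuous on $\mathcal D$ and holomorphic inside, and*

*(b) every coordinate of $R^\top(\hat z-z^\star)$ has second absolute moment at most $C\tau$.*

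*Proof.* Write $\Phi=\Phi(z^\star,z^\star)$ and $\mathcal P=\{z:|z-z^\star|_R\le\rho\}\subset\mathcal D$. If $\Phi\le\kappa/4$, then $\Pi_{\mathcal P}\Gamma_\xi$ is a contraction of $\mathcal P$ by (7). Its fixed point $\zeta(\xi)$ satisfies
$$\|\zeta(\xi)-\zeta(\xi')\|\le\frac2\kappa\sup_{\mathcal P}\|\Gamma_\xi-\Gamma_{\xi'}\|. \tag{8}$$
So $\zeta$ is $C_3$-Lipschitz in $(\omega,y)$, and we extend it by (F3) with values in $\mathcal P$. Call an input *safe* if $\Phi\le\kappa/8$ and $|\zeta-z^\star|_R\le\rho/2$.

We use Lindeberg's replacement method. Number the items of $I$ from $1$ to $|I|$. Let $\xi^t$ be the input in which $y_k$ is replaced by $p_k$ for all $k>t$, and let $\chi_t$ be the probability that $\xi^t$ is not safe. Every $\xi^t$ is concentrated by (F2). Let $f$ be continuous on $\mathcal P$, holomorphic inside, and bounded by $1$. We claim that
$$|\mathbb Ef(\zeta(\xi^t))-\mathbb Ef(\zeta(\xi^{t-1}))|\le2\chi_{t-1}. \tag{9}$$

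Condition on all coordinates other than $(\omega_t,y_t)$. With probability at least $1-\chi_{t-1}$, some value of $(\omega_t,y_t)$ makes the input safe. Assume this. Passing to any other value changes $\Phi$ by at most $8\eta\tau$ and $\Gamma_\xi$ by at most $C\sqrt\tau$. Hence $\Phi\le\kappa/4$ for all values, and (8) gives $|\zeta-z^\star|_R\le\rho/2+C\tau<\rho$. The projection is therefore inactive, so $\Gamma_\xi(\zeta)=\zeta$. Moreover, $\|\nabla\Gamma_\xi(\zeta)\|<1$ by (7).

By continuity and the implicit function theorem, $\zeta$ is holomorphic in $\omega_t$. At $\omega_t=0$, neither $\zeta$ nor $\nabla\Gamma_\xi(\zeta)$ depends on $y_t$, and
$$\frac{\partial\zeta}{\partial\omega_t}=\big(\mathrm{Id}-\nabla\Gamma_\xi(\zeta)\big)^{-1}R_t\big(y_t-\sigma(o_t+\theta_t(\zeta))\big).$$
By (5), the average of $f(\zeta)$ over $\omega_t$ is thus an affine function of $y_t$. Replacing $y_t$ by its mean $p_t$ does not change the expectation. This proves (9).

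Next we bound $\chi_t$. By (2) and (3),
$$\chi:=\mathbb P(\Phi>\kappa/8)+\max_t\mathbb P\big(|\zeta(\xi^t)-\mathbb E\zeta(\xi^t)|_R>\rho/4\big)\le\varepsilon.$$
Since $\Gamma_{\xi^0}(z^\star)=z^\star$, we have $\zeta(\xi^0)=z^\star$ whenever $\Phi\le\kappa/8$. If $\chi_s\le\chi$ for all $s<t$, then (9) yields
$$|\mathbb Ef(\zeta(\xi^t))-f(z^\star)|\le2(t+1)\chi. \tag{10}$$
Applied to the coordinates of $R^\top(z-z^\star)/\rho$, this gives $|\mathbb E\zeta(\xi^t)-z^\star|_R\le2(d+1)\chi\rho\le\rho/4$. Hence $\chi_t\le\chi$. By induction, (10) holds for all $t$.

Finally, $\xi^{|I|}$ is the actual input. With probability at least $1-\varepsilon$ it is safe and lies in the set of Lemma 2, so that $\|\hat z-\zeta\|\le\varepsilon$. Cauchy's estimate on $\mathcal P$ then transfers (10) from $\zeta$ to $\hat z$, which proves (a). Part (b) follows from (10), the variance bound in (F3) for $\zeta$, and the boundedness of $\mathcal D$. ∎

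### 5.3 Decoupling the Items

Let $J$ be a set of items, and let $A$ be a symmetric matrix on their indicators. Given $x_J$, draw
$$v[A]=M\bar x_J-\tfrac12\|A\|\mathbf 1+\gamma,\qquad M=A+\|A\|\,\mathrm{Id}\succeq0,\qquad\gamma\sim N(0,M). \tag{11}$$
*Conditioning on $v[A]$ subtracts $A$ from the interactions and adds $v[A]$ to the logits.*

To see this, write $v[A]=M^{1/2}u-\frac12\|A\|\mathbf 1$ with $u\sim N(M^{1/2}\bar x_J,\mathrm{Id})$. Because $\|\bar x_J\|^2=\mathbf 1^\top\bar x_J$, the likelihood of $u$, as a function of $x_J$, is proportional to $\exp\{v[A]^\top\bar x_J-\frac12\bar x_J^\top A\bar x_J\}$.

For items $i\ne j$, let $\pi(z)$ be the law of $(x_i,x_j)$ given $z$ and the other answers $x_{-ij}$. Its entries are at least $c$, and it is Lipschitz in $(\theta_i,\theta_j)$. For options $a,b\ge1$, the log odds ratio
$$\Psi(\pi)=\log\pi_{ab}-\log\pi_{a0}-\log\pi_{0b}+\log\pi_{00} \tag{12}$$
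satisfies $\Psi(\pi(z))=S_{ia,jb}$.

*Proof of Theorem 1(a).* Score all items with the offsets $v[S]$. Since $\|S\|\le B$, Lemmas 1 and 3(b) show that $\operatorname{Re}\theta(\hat z)$ estimates every logit with mean squared error at most $C\tau$. Now run this rule with $x_i$ and $x_j$ replaced by $0$. Since $p(x_{-ij},0,0\mid z)\ge c\,p(x_{-ij}\mid z)$, the mean squared error remains at most $C\tau$.

The best predictor of $\pi(z)$ from $x_{-ij}$ is $\bar\pi=\mathbb E[\pi(z)\mid x_{-ij}]=p(\cdot,\cdot\mid x_{-ij})$. Hence $\mathbb E\|\pi(z)-\bar\pi\|^2\le C\tau$. In the Taylor expansion of $\Psi$ at $\bar\pi$, the linear term has conditional mean zero. Therefore $|\mathbb E_p\Psi(\bar\pi)-S_{ia,jb}|\le C\tau$, and likewise for the second model.

Finally, $\mathbb E_p\|\bar\pi-\bar\pi'\|_1\le4\,\mathrm{TV}(p,p')$, and $\Psi$ is bounded and Lipschitz on the relevant range. So $|\mathbb E_p\Psi(\bar\pi)-\mathbb E_{p'}\Psi(\bar\pi')|\le C\,\mathrm{TV}(p,p')$. ∎

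### 5.4 Comparing Two Models

We call $(S,h,R)$ the *structure* of a model. Theorem 1(b) is an immediate consequence of the following lemma.

**Lemma 4.** *Let $\tau(\Delta+\log d)\le c_0$. For any two structures from $\mathcal M(d,\Delta,\tau)$, there are at most $Cd^2$ statistics $T(x)\in[-C,C]$ such that, for all $\mu$ and $\mu'$ with logits bounded by $B$,*
$$\|S-S'\|_\infty+\Delta^{-1}\|\Lambda-\Lambda'\|_\infty\le C\max_T|\mathbb E_pT-\mathbb E_{p'}T|+\varepsilon.$$

*Proof.* Put $D=S'-S$. Bounding the spectral norm by the largest absolute row sum gives $\|D\|\le\min\{2B,\,2\eta\Delta\|D\|_\infty\}$.

*Step 1: two scores.* Fix $i\ne j$. Let $\partial$ consist of the other items that are adjacent to $i$ or $j$ in either graph, and let $J=[d]\setminus(\partial\cup\{i,j\})$. Since $(4\Delta+2)\eta\tau\le1/4$, we have $\sum_{k\in J}R_kR_k^\top\succeq\frac34\mathrm{Id}$, and likewise for $R'$. Applying (2) to a uniformly random subset gives a partition $J=I\cup I'$ in which $I$ is informative for $R$ and $I'$ is informative for $R'$.

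Draw $v=v[S_{JJ}]$ and $v'=v[D_{JJ}]$ with independent noise, and put
$$o=S_{J\partial}\bar x_\partial+v,\qquad o'=S'_{J\partial}\bar x_\partial+v+v'.$$
Let $\hat z\in\mathcal D$ be the score for $(h,R)$ on $I$ with offsets $o_I$. Let $\hat z'\in\mathcal D'$ be the score for $(h',R')$ on $I'$ with offsets $o'_{I'}$. By Lemma 1, both offsets are regular with probability at least $1-\varepsilon$, whatever the law of $x$.

*Step 2: one statistic.* Besides $z$, the law $\pi(z)$ depends only on $x_\partial$. Its formula extends holomorphically to $\mathcal D$, where all exponents have imaginary part at most $2\rho\le1/2$ in absolute value. Thus each entry has argument in $[-1,1]$ and modulus in $[c,C]$. So $\pi(\mathcal D)$ and $\pi'(\mathcal D')$ lie in a fixed compact convex subset of the product of open right half-planes.

Let $\Psi$ be holomorphic on this product. We will use (12) with principal logarithms and the functions in Step 5. These are bounded by $C$ on the compact set, together with their first two derivatives. For $u\in\mathcal X_i\times\mathcal X_j$, put $\psi_u(\pi,\pi')=\int_0^1\frac{\partial\Psi}{\partial\pi_u}(\pi'+t(\pi-\pi'))\,dt$. Then
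$$\Psi(\pi)-\sum_u\pi_u\psi_u(\pi,\pi')=\Psi(\pi')-\sum_u\pi'_u\psi_u(\pi,\pi'). \tag{13}$$
With $\hat\pi=\pi(\hat z)$ and $\hat\pi'=\pi'(\hat z')$, define
$$\tilde T=\psi_{(x_i,x_j)}(\hat\pi,\hat\pi')+\Psi(\hat\pi)-\sum_u\hat\pi_u\psi_u(\hat\pi,\hat\pi'),\qquad T(x)=\operatorname{Re}\mathbb E[\tilde T\mid x].$$
The statistic $T$ is bounded and depends only on the two structures. Under either model, given the traits and $x_\partial$, the pair $(x_i,x_j)$ is independent of $x_J$ and of all randomizations.

*Step 3: the mean under the second model.* Let $z'$ be the traits. We average over $(x_i,x_j)$ and use (13). This replaces $\tilde T$ by
$$\Psi(\hat\pi')+\sum_u\big(\pi'_u(z')-\hat\pi'_u\big)\psi_u(\hat\pi,\hat\pi').$$
This is a bounded holomorphic function of $\hat z'$, and its value at $\hat z'=z'$ is $\Psi(\pi'(z'))$.

Given $(z',x_\partial,v,v')$, the interactions within $J$ are $S'_{JJ}-S_{JJ}-D_{JJ}=0$. So the items of $J$ are independent with logits $\theta'(z')+o'$. We may therefore also condition on $\hat z$ and apply Lemma 3(a) on $I'$. We obtain
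$$|\mathbb E_{p'}T-\mathbb E\,\Psi(\pi'(z'))|\le\varepsilon. \tag{14}$$

*Step 4: the mean under the first model.* Let $z$ be the traits. Averaging over $(x_i,x_j)$ replaces $\tilde T$ by $F(\hat z,\hat z')$, where
$$F(w,w')=\Psi(\pi(w))+\sum_u\big(\pi_u(z)-\pi_u(w)\big)\psi_u\big(\pi(w),\pi'(w')\big).$$
Given $(z,x_\partial,v)$, the items of $J$ are independent with logits $\theta(z)+o$. This time we cannot condition on the other score, because $\hat z'$ depends on $x_I$ through $v'$. We show that the dependence is weak.

Let $M$ and $\gamma$ be as in (11) for $v'$, so that $\|M\|\le2\|D\|\le4B$. Put $s=(4B)^{-1/2}$. Then $s^2M_{JI}M_{IJ}\preceq s^2M^2\preceq M$. We can therefore realize $\gamma=sM_{JI}g+\gamma''$ with independent centered Gaussian vectors $g$ and $\gamma''$, where $g$ is standard.

Fix the value of $\mathcal F=(z,x_\partial,v,x_{I'},y',\gamma'')$, where $y'$ denotes the smoothed answers on $I'$. Then
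$$o'_{I'}=M_{I'I}\,\tilde x+\text{constant},\qquad\tilde x=\bar x_I+sg.$$
By (F2), both $\tilde x$ and the input $\xi'=(\omega',y',o'_{I'})$ are concentrated. Lemma 2(a) and (F3) give a $C_3$-Lipschitz map $G$ into $\mathcal D'$ with
$$\mathbb P\big(\hat z'\ne G(\xi')\mid\mathcal F\big)\le\mathbb P\big(o'_{I'}\text{ is not regular}\mid\mathcal F\big)+\varepsilon.$$
Put $\bar z'=\mathbb E[G(\xi')\mid\mathcal F,\omega']\in\mathcal D'$. For fixed $\omega'$, each coordinate of $R'^\top G(\xi')$ is $C\sqrt\tau\|D\|$-Lipschitz in $\tilde x$. Hence
$$\mathbb E\big[\|\pi'(G(\xi'))-\pi'(\bar z')\|^2\mid\mathcal F\big]\le C\tau\|D\|^2.$$

Suppose that $o_I$ is regular. Then Lemma 3(b) gives $\mathbb E[\|\pi(z)-\pi(\hat z)\|^2\mid\mathcal F]\le C\tau$. Moreover, by the form of $F$,
$$|F(\hat z,G(\xi'))-F(\hat z,\bar z')|\le C\,\|\pi(z)-\pi(\hat z)\|\;\|\pi'(G(\xi'))-\pi'(\bar z')\|.$$
By the Cauchy–Schwarz inequality, the conditional mean of the right-hand side is at most $C\tau\|D\|$.

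Given $(\mathcal F,\omega')$, the point $\bar z'$ is fixed, and the items of $I$ are still independent with logits $\theta(z)+o$. By Lemma 3(a), the conditional mean of $F(\hat z,\bar z')$ is within $\varepsilon$ of $F(z,\bar z')=\Psi(\pi(z))$. We integrate over $\mathcal F$, where irregular offsets cost another $\varepsilon$, and obtain
$$|\mathbb E_pT-\mathbb E\,\Psi(\pi(z))|\le C\tau\|D\|+\varepsilon. \tag{15}$$

*Step 5: absorbing the error.* Let $\delta$ be the maximum of $|\mathbb E_pT-\mathbb E_{p'}T|$ over all pairs $i\neq j$ and all functions $\Psi$ used in this step. For the log odds ratios (12), the bounds (14) and (15) give
$$\|D\|_\infty\le\delta+C\tau\Delta\|D\|_\infty+\varepsilon.$$
Since $\tau\Delta\le c_0$, it follows that $\|D\|_\infty\le2\delta+\varepsilon$.

For the low-rank component, consider
$$\ell_{ia}(\pi)=\log\pi_{a0}-\log\pi_{00}-(S_{i\partial}\bar x_\partial)_a$$
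and the analogous functions $\ell_{jb}$. We have $\ell_{ia}(\pi(z))=\theta_{ia}(z)$ and $|\ell_{ia}(\pi'(z'))-\theta'_{ia}(z')|\le2\Delta\|D\|_\infty$. Take for $\Psi$ these functions and all products of two of them. By (14) and (15), all first and second moments of the logits differ between the two models by at most $\delta+C\Delta\|D\|_\infty+\varepsilon$. This proves the bound on $\Lambda-\Lambda'$. ∎

### 5.5 Populations That Imitate Edges

In this subsection the items are dichotomous, $K=\lceil1/\tau\rceil$, and the loadings are not normalized. Items that are not mentioned have logit zero.

*Proof of Theorem 2(a).* We hide a binary trait inside the distribution of many others, in such a way that only two items respond to it. Put
$$N=\Big\lfloor\frac{d-2}{2K}\Big\rfloor,\qquad\alpha=(AKN)^{-1/2},\qquad\beta=\min\{1,\alpha Ne^{-C_4K}\},$$
where the absolute constants $A\ge4$ and $C_4$ are chosen below. Since $d\ge8$ and $\tau\ge4/d$, we have $N\ge1$ and $N\ge d/(6K)$. Hence $\beta^2\ge\min\{1,de^{-C/\tau}\}$.

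*Step 1: matching moments.* Let $q_0(t)=\frac12(1+e^t)^{-K}$ on $[-1,1]$. We construct $q_1\ge0$ on $[-1,1]$ such that, for $k=0,\dots,K$,
$$\int e^{kt}q_1=\int e^{kt}q_0,\qquad\int e^{(k+\alpha)t}q_1=e^{\beta/N}\int e^{(k+\alpha)t}q_0. \tag{16}$$
Let $\mathcal A$ be the set of the $Q=2K+2$ exponents $k$ and $k+\alpha$, and let $b(t)=(1-t^2)^Q$. For $a=k+\alpha$, define
$$\varphi_k=\frac{\prod_{a'\in\mathcal A\setminus\{a\}}\big(-\frac{\mathrm d}{\mathrm dt}-a'\big)\,b}{\big(\int e^{at}b\big)\prod_{a'\in\mathcal A\setminus\{a\}}(a-a')}.$$
Integration by parts gives $\int e^{a't}\varphi_k=\mathbf 1[a'=a]$ for all $a'\in\mathcal A$.

By Cauchy's estimate, $|b^{(l)}|\le l!\,5^Q$ on $[-1,1]$, so the numerator is at most $(10Q)^Q$ in absolute value. In the denominator, $\int e^{at}b\ge\int b\ge2/(Q+1)$. Since $\alpha\le1/2$, also
$$\prod_{a'\neq a}|a-a'|\ge\alpha2^{-K}\big(k!\,(K-k)!\big)^2\ge\alpha8^{-K}K!^2.$$
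Thus $|\varphi_k|\le e^{CK}/\alpha$. The function
$$q_1=q_0+(e^{\beta/N}-1)\sum_{k=0}^K\Big(\int e^{(k+\alpha)t}q_0\Big)\varphi_k$$
satisfies (16). We have $|q_1-q_0|\le e^{CK}\beta/(\alpha N)$ and $q_0\ge4^{-K}/2$. So $q_1\ge0$ if $C_4$ is large enough.

*Step 2: the two models.* There are $2N$ traits, and each trait is the logit of $K$ items of its own. Two further items, numbered $1$ and $2$, have the trait effects
$$U_1=\alpha\sum_{g\le N}z_g,\qquad U_2=\alpha\sum_{g>N}z_g.$$
All columns of $R$ have norm at most $1$, and $RR^\top\succeq K\,\mathrm{Id}$. Hence $\operatorname{coh}(R)^2\le1/K\le\min\{\tau,3r/d\}$, where $r=2N$.

Put $P_s(x)=\int e^{z^\top Rx}q_s^{\otimes2N}(z)\,dz$ for $s\in\{0,1\}$. This integral factorizes over the traits, and (16) gives $P_1(x)=e^{\beta(x_1+x_2)}P_0(x)$.

The first model has $S=0$, $h=0$, and $\mu\propto Z\cdot(q_0^{\otimes2N}+q_1^{\otimes2N})$. Hence
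$$p(x)\propto\big(1+e^{\beta(x_1+x_2)}\big)P_0(x).$$
The second model has $\mu'\propto Z'\cdot q_0^{\otimes2N}$. Its only non-zero intercepts and interactions are
$$h'_1=h'_2=\log\frac{1+e^\beta}2,\qquad S'_{12}=S'_{21}=\log\Big(1+\tanh^2\frac\beta2\Big)\ge\frac{\beta^2}6.$$
Checking the four values of $(x_1,x_2)$ shows that $e^{h'_1x_1+h'_2x_2+S'_{12}x_1x_2}=\frac12(1+e^{\beta(x_1+x_2)})$. Therefore $p'=p$.

*Step 3: bounded logits.* Only Assumption 1(iii) remains to be checked. The logits are bounded by $3$ whenever $|U_1|,|U_2|\le2$.

By (16), both $\nu_s=(1+e^t)^Kq_s$ are probability densities, and $\nu_0$ is uniform. Write $\mathbb E_s$ and $\mathbb P_s$ for expectation and probability under $\nu_s^{\otimes2N}$, and let $U\in\{U_1,U_2\}$. By (16) and Hoeffding's lemma, $\mathbb E_se^U=e^{s\beta}\mathbb E_0e^U\in[1,e^{3/2}]$. Jensen's inequality and Hoeffding's lemma then give $-1/2\le\mathbb E_sU\le3/2$. Hence $\mathbb E_se^{2U}\le e^5$ and $\mathbb P_s(|U|>2)\le2e^{-AK/8}$.

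The density of $\mu$ relative to $\frac12(\mathbb P_0+\mathbb P_1)$ is at most $C(1+e^{U_1})(1+e^{U_2})$, and so is the density of $\mu'$ relative to $\mathbb P_0$. By the Cauchy–Schwarz inequality, both exceptional masses are at most $Ce^{-AK/16}$. This is at most $e^{-1/\tau}$ for large $A$. ∎

*Proof of Theorem 2(b).* Give $K$ items a common logit $t$, and let
$$p(x,t)\propto\exp\Big\{t\sum_{k\le K}x_k-\frac{Kt^2}2\Big\}.$$
Then $S=0$ and $\operatorname{coh}(R)^2=1/K$. Given $x$, the trait is Gaussian with mean in $[0,1]$ and variance $1/K$. So $\mu(|t|>3)\le2e^{-2K}\le e^{-1/\tau}$.

The marginal distribution is proportional to $\exp\{(\sum_{k\le K}x_k)^2/(2K)\}$. It also arises from the constant trait $t=1/(2K)$ and a clique with weights $1/K\ge\tau/2$. The degree of this clique is $K-1<1/\tau\le\Delta$. ∎

### 5.6 Finite Samples

*Proof of Theorem 3.* Condition the true trait distribution on $\|\theta(z)\|_\infty\le B$, and shift $z$ so that $\|h\|_\infty\le B$. Then $\|z\|\le2B\sqrt m$ almost surely.

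Consider all structures with at most $r$ traits, $RR^\top=\mathrm{Id}$, and $\|h\|_\infty\le B$ that satisfy Assumption 1(i) and (ii). Sort them by the number of traits, the graph, and the cell of an entrywise grid of mesh $1/(4Bm^2n)$. Keep one structure from each non-empty class. This gives a set $\mathcal N$ with $\log|\mathcal N|\le C(r+\Delta)d\log(nd)$.

Call a model a *candidate* if its structure lies in $\mathcal N$ and its logits are bounded by $B+1$. Replacing the true structure by its representative changes the logits and the exponent in (1) by at most $1/n$. This yields a candidate $p^\circ$ with $\mathrm{TV}(p,p^\circ)\le C/n+e^{-1/\tau}$, whose two components are entrywise within $C/n$ of the true ones.

Let $\mathcal T$ collect the statistics of Lemma 4, with $B+1$ in place of $B$, for all pairs of structures in $\mathcal N$. Write $\mathbb E_n$ for the sample mean. Choose a candidate $\hat p$ that minimizes $\max_{T\in\mathcal T}|\mathbb E_nT-\mathbb E_{\hat p}T|$ up to $1/n$, and let $(S_n,\Lambda_n)$ be its components. Then
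$$\max_T|\mathbb E_{\hat p}T-\mathbb E_{p^\circ}T|\le2\max_T|\mathbb E_nT-\mathbb E_pT|+C\,\mathrm{TV}(p,p^\circ)+\frac1n.$$
By Hoeffding's inequality and a union bound, the maximum on the right is at most $C\sqrt{(\log|\mathcal T|+d)/n}$ with probability at least $1-e^{-d}$. Since $|\mathcal T|\le Cd^2|\mathcal N|^2$, applying Lemma 4 to $\hat p$ and $p^\circ$ completes the proof. ∎

## 6 Conclusion

In bounded polytomous IRT models, separating direct from indirect interactions does not require Gaussian traits. It is possible for every population, up to an exponentially small error, when $\operatorname{coh}(R)^2\,(\operatorname{gdeg}_{\max}(S)+\log d)$ is small. Both terms are necessary in the worst case: one trait can imitate a large clique, and order $d/\log d$ evenly spread traits can imitate a single strong edge.

Our thresholds are located only up to constant factors, which we have not optimized. The estimator searches over exponentially many structures, and we do not claim that its sample size is optimal. Whether a polynomial-time method succeeds throughout the identifiable regime remains open.
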